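# COMPLEXITY OF THE SEARCH FOR A BEST HYPOTHESIS UNDER A GENERAL QUALITY FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

Hypotheses are intersections of positive examples, rated by a nondecreasing functional of head size and number of supporting examples. Negative examples are absent. We ask which functionals are difficult to maximize. For tame functionals (all rational functions, and all semialgebraic functions with ties broken by head size), the answer is given by one number $\rho(N)$. It is the largest radius of an arithmetic progression of sizes up to $N$ on which the functional peaks in the middle. A best hypothesis can be found in time $N^{O(\rho\log^2N)}$. Under the exponential time hypothesis, the problem is NP-complete exactly when $\rho(N)\ge N^{\Omega(1)}$. Continuous homogeneous functionals obey a P versus NP-complete dichotomy. For efficiently computable irrational $q>0$, and assuming FPT $\ne$ W[1], the functional $q|h|+n-1/|h|-1/n$ can be maximized in polynomial time if and only if the continued fraction of $q$ has bounded partial quotients.

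## §1. INTRODUCTION

A system that learns by intersecting examples may have exponentially many hypotheses and must choose among them. Two quantities guide the choice: the size $|h|$ of the common part and the number $n$ of examples containing it. Kuznetsov [1] proposed six functionals of these quantities and began a table of their complexity, continued in [2,3]. Without negative examples, a hypothesis is a maximal complete bipartite subgraph, and the principal known results on maximization are the following.

— Linear functionals, such as $q|h|+n$, are maximized by one minimum cut computation [4,5].

— The problems for $|h|\cdot n$ [6] and $\min(|h|,n)$ [7] are NP-complete. So is the problem of prescribing $|h|$ among the hypotheses that maximize $|h|+n$ [8].

These results treat functionals one at a time. The present paper asks what property of a functional makes it difficult. Convexity is the natural guess, and it is correct for continuous homogeneous functionals. In general the answer is arithmetic. All the functionals
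$$F_q=q|h|+n-\frac1{|h|}-\frac1n$$
are strictly concave. Yet the problem is NP-complete for $q=1/2$ and polynomial for $q=1/\sqrt2$. For $q=1/e$ it is neither, under the exponential time hypothesis.

Our algorithm fixes a few elements and solves a minimum cut problem. This scheme comes from work on parity and congruence constraints [9,10] and on the $k$th smallest value of a cut or submodular function [11,12]. The main new step is to relate the number of elements that must be fixed to the geometry of the functional.

In the second section we define peaks and derive lower bounds from them. The third section proves that, for tame functionals, peaks are the only source of difficulty, up to quasipolynomial time. The fourth section determines polynomial solubility for homogeneous functionals and for $F_q$.

## §2. FUNCTIONALS AND THEIR PEAKS

Let $U$ be a set of attributes and $S^+$ a list of subsets of $U$, the positive examples. Repetitions are allowed. As in [1], they can be removed by giving each example a private attribute, which changes no hypothesis head or support size.

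**Definition 2.1.** A *hypothesis* is a pair $\langle h,\{X_1,\dots,X_n\}\rangle$ in which $n\ge2$, $h=X_1\cap\dots\cap X_n\neq\varnothing$, and no other example contains $h$. Its *size* is the point $(x,y)=(|h|,n)$ of the region $\Omega=[1,\infty)\times[2,\infty)$.

**Definition 2.2.** A *functional* is a map $f$ from $\Omega$ to a linearly ordered set that is nondecreasing in each argument. We always require that its values at integer points with coordinates at most $N$ can be compared in time polynomial in $N$.

The functional is *tame* if there is a constant $s$ such that, on every line of negative slope, either $f$ is constant or the part of the line in $\Omega$ splits into at most $s$ intervals (possibly points) on which $f$ is strictly monotone.

Functionals given by rational functions are tame. If $g$ is any semialgebraic functional, then $f=(g,x)$, ordered lexicographically, is tame by cell decomposition [13]. This $f$ is $g$ with ties resolved in favor of the larger head.

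In the notation of [1], we study problem $\langle+,f,\ge,\{+\}\rangle$, abbreviated $\mathrm{MAX}(f)$:

*Given:* $U$, $S^+$, and an integer point $z\in\Omega$, where $|U|$, $|S^+|$, and the coordinates of $z$ are at most $N$ (written in unary).

*Determine:* does there exist a hypothesis with $f(|h|,n)\ge f(z)$?

The problem belongs to NP. All our algorithms actually find a best hypothesis.

**Definition 2.3.** A *peak of radius $m$* is a progression $z+jv$, $|j|\le m$, of integer points of $\Omega$, where $v=(a,-b)$ with $a,b\ge1$, such that $f(z+jv)<f(z)$ for all $j\ne0$. Let $\rho_f(N)$ be the largest radius of a peak in $[1,N]^2$, or 1 if there is no peak.

Exhaustive search computes $\rho_f(N)$, and a peak attaining it if one exists, in time polynomial in $N$.

The next lemma uses the standard encoding of cliques by order ideals, familiar from the partially ordered knapsack problem [7]; compare also [8].

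**Lemma 2.1.** Let $1\le k\le p$ and $v=\pm(a,-b)$ with $a,b\ge1$. Suppose that $z+jv$, $-k^3\le j\le p^3$, are integer points of $\Omega\cap[1,N]^2$, and that $f(z+jv)<f(z)$ for $j\ne0$. Then the question whether a $p$-vertex graph has a $k$-clique reduces, in time polynomial in $N$, to an instance of $\mathrm{MAX}(f)$ of size at most $N$.

**Proof.** Order the vertices and edges of the graph by placing each vertex below its incident edges. Give edges weight $\omega=1$ and vertices weight $\omega=\binom k2+1$. Put
$$t=k\Big(\tbinom k2+1\Big)+\tbinom k2\le k^3 .$$
The total weight $W$ is at most $p^3$. An ideal with more than $k$ vertices weighs more than $t$, and one with fewer than $k$ vertices weighs less. Hence an ideal of weight $t$ exists exactly when there is a $k$-clique.

First let $v=(a,-b)$, and write $z-tv=(x_0,y_0)$. Create $x_0$ attributes possessed by all examples, and $y_0-Wb\ge2$ examples possessing all attributes. For each element $e$ of the order, create a block of $a\omega(e)$ attributes and a block of $b\omega(e)$ examples. An example of block $e$ lacks exactly the attributes of the blocks $e'\ge e$.

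The heads are then the common attributes together with the blocks of an arbitrary ideal $I$. Such a head is supported by the full examples and by the blocks outside $I$, so its size is $z+(\omega(I)-t)v$. The value $f(z)$ is reached exactly when $\omega(I)=t$.

For $v=-(a,-b)$, apply the same construction to the reversed order, starting from the point $z+(W-t)v$. The ideals of the reversed order are the complements of the original ideals, so the same set of sizes results. □

By ETH we mean the exponential time hypothesis in the form that applies at all large input lengths. We use its following consequence [14]: for some $\delta>0$, every algorithm for CLIQUE takes time at least $2^{\delta p}$ on some $p$-vertex graph, for each sufficiently large $p$.

**Theorem 2.2.** Let $f$ be any functional.

(a) If $\rho_f(N)\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$, then $\mathrm{MAX}(f)$ is NP-complete.

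(b) Under ETH, the worst-case time $T(N)$ of any algorithm for $\mathrm{MAX}(f)$ satisfies $\log(N+T(N))=\Omega(\rho_f(N)^{1/3})$.

**Proof.** We may assume that $\rho_f$ is unbounded. Given a $p$-vertex graph, find the least $N_p$ with $\rho_f(N_p)\ge p^3$ and apply Lemma 2.1. In case (a), $N_p$ is polynomial in $p$. In general we have solved CLIQUE in time polynomial in $N_p+T(N_p)$. For (b), take $p=\lfloor\rho_f(N)^{1/3}\rfloor$ and note that $N_p\le N$. □

## §3. COMPLEXITY OF THE SEARCH ALGORITHM

A *rectangle* is a set $h$ of attributes together with a set $A$ of examples, each containing $h$. A rectangle whose size $(|h|,|A|)$ lies in $\Omega$ extends to a hypothesis, and $f$ does not decrease under this extension.

Encode a rectangle by $Y=h\cup(S^+\setminus A)$. A set $Y\subseteq U\sqcup S^+$ is a code exactly when, with each attribute, it contains every example lacking that attribute. Thus the family $\mathcal F$ of codes is closed under union and intersection. The size $w(Y)=(|Y\cap U|,|S^+\setminus Y|)$ is an affine function of the indicator vector of $Y$.

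A *weight* is a form $\lambda=\alpha x+\beta y$ with $\alpha,\beta>0$, and we write $\lambda(Y)$ for $\lambda(w(Y))$. It satisfies
$$\lambda(Y)+\lambda(Y')=\lambda(Y\cap Y')+\lambda(Y\cup Y'). \tag{1}$$
Let $\mathcal F[R,R']$ consist of the codes that contain $R$ and avoid $R'$. A heaviest member of this family can be found by a minimum cut [4].

List the fractions $b/a$ with $0\le a,b\le N$ in increasing order, from $0/1$ to $1/0$. Call $\lambda$ *generic* if $\alpha$ and $\beta$ are the numerator and denominator of the mediant of two neighbors in this list. Then $\alpha,\beta\le2N$, and $\lambda$ is injective on the integer points of $[1,N]^2$.

**Algorithm $A(k)$.**

*Step 1.* List all hypotheses with $|h|\le k$ or $n\le k$.

*Step 2.* For each generic weight and each pair $R,R'$ of sets with at most $k$ elements, find a heaviest member of $\mathcal F[R,R']$, if there is one. If its size lies in $\Omega$, extend it to a hypothesis and add that to the list.

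*Step 3.* Output a best hypothesis on the list.

The running time is $N^{O(k)}$. Identity (1) gives the following observation, valid in any subfamily closed under union and intersection.

(G) Suppose that $Y^\circ$ is heaviest among the members between $R$ and $Y^\circ$, and also among the members containing $Y^\circ$ and avoiding $R'$. Then $Y^\circ$ is heaviest among all members containing $R$ and avoiding $R'$.

The next lemma adapts the inclusion–exclusion argument of Nägele, Sudakov, and Zenklusen [10]. Polynomial representations are used for related purposes in [15].

**Lemma 3.1.** Let $\mathcal G\subseteq\mathcal F$ be closed under union and intersection, and let $P(x,y)$ be a polynomial of degree $d$. Let $Y^\circ$ be heaviest among the $Y\in\mathcal G$ with $P(w(Y))\ne0$. Then there are sets $R,R'$ with at most $d$ elements such that $Y^\circ$ is a heaviest member of $\mathcal G\cap\mathcal F[R,R']$.

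**Proof.** For $R\subseteq Y^\circ$ with $|R|\le d$, let $Y_R$ be a heaviest member of $\mathcal G$ between $R$ and $Y^\circ$. Suppose that every $Y_R$ is heavier than $Y^\circ$. For any member $Z\subseteq Y^\circ$ we have $\lambda(Z\cup Y_R)\le\lambda(Y_R)$, so (1) gives $\lambda(Z\cap Y_R)\ge\lambda(Z)$. Hence all intersections of sets $Y_R$ are heavier than $Y^\circ$, and $P\circ w$ vanishes on them.

Expanding in indicator variables, we can write
$$P(w(Y))=\sum_{T\subseteq Y,\ |T|\le d}c_T .$$
Each $T$ occurring in the sum for $Y^\circ$ lies in some $Y_R$. Inclusion–exclusion over the sets $Y_R$ therefore gives $P(w(Y^\circ))=0$, a contradiction. So $\lambda(Y_R)=\lambda(Y^\circ)$ for some $R$. The same argument for complements gives $R'$, and (G) completes the proof. □

We now construct a suitable polynomial. Let $f$ be tame with constant $s$, on which implied constants may depend. Put $m=\lceil C\rho_f(N)\log N\rceil$, where $C$ is a sufficiently large constant. A *run* consists of $m$ consecutive terms of a progression.

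**Lemma 3.2.** No integer progression in $[2,N]^2$ with difference $v=(a,-b)$, $a,b\ge1$, contains a run, a later term, and a still later run such that $f$ is greater at that term than everywhere on both runs.

**Proof.** Consider the terms from the beginning of the first run to the end of the second. The maximum of $f$ on them is attained at no more than $s$ terms, all lying between the runs. Let $z$ be one of them, and let the others be $z+d_iv$. Since $\prod|d_i|\le N^s$, Chebyshev's bound gives a prime $\pi=O(\log N)$ dividing none of the $d_i$. Then $z$ is the center of a peak with difference $\pi v$ and radius $\lfloor m/\pi\rfloor>\rho_f(N)$, which is impossible. □

**Lemma 3.3.** Let $z$ be an integer point of $B=[m+2,N]^2$, and put $D=\{u\in B: f(u)<f(z)\}$. There are a generic weight $\lambda$ and $O(m\log N)$ lines, none passing through $z$, that cover all integer points $u\in D$ with $\lambda(u)\ge\lambda(z)$.

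**Proof.** Move the origin to $z$. For $\sigma>0$, let $\ell_\sigma$ be the line $y=-\sigma x$. Call $\sigma$ *right-heavy* if the part of $\ell_\sigma\cap D$ with $x>0$ is at least as long as the part with $x<0$. We will prove the following statement.

(∗) If $\sigma$ is right-heavy, then the integer points of $D$ with $x<0$ that lie on or above $\ell_\sigma$ can be covered by $O(m\log N)$ lines missing the origin.

By exchanging coordinates, if $\sigma$ is not right-heavy, the same holds for the points with $y<0$.

This implies the lemma. Let $0=\sigma_0<\dots<\sigma_{T+1}=\infty$ be the list of fractions defining generic weights. Let $i$ be the least index in $1,\dots,T$ for which $\sigma_i$ is right-heavy, or $T+1$ if there is none. Take the generic weight between $\sigma_{i-1}$ and $\sigma_i$. By monotonicity of $f$, an integer point of $D$ with $\lambda\ge0$ has the form $(-a,b)$ or $(a,-b)$ with $a,b\ge1$. In the first case $b/a\ge\sigma_i$, and (∗) applies to $\sigma_i$. In the second case $b/a\le\sigma_{i-1}$, and the symmetric statement applies to $\sigma_{i-1}$.

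To prove (∗), define the *height* $H=y+\sigma x$. For $\eta\ge0$ put
$$I_\eta=\{x<0:(x,\eta-\sigma x)\in D\},$$
and let $\tau(\eta)$ be the length of $I_\eta$. These sets decrease as $\eta$ grows, and each consists of at most $s$ intervals.

Put $M=4sm$ and fix $r$ with $M\le r\le\tau(0)$. Let $b'/a'<\sigma\le b/a$ be neighbors among the reduced fractions with denominators at most $r/M$. The standard properties of Farey neighbors give
$$0\le\varepsilon:=b-\sigma a<1/a',\qquad 0<\sigma a'-b'\le1/a,\qquad a+a'>r/M .$$
Also $(m+1)a<r/s$. Put $v=(a,-b)$ and $\mu=bx+ay=aH+\varepsilon x$. The form $\mu$ is constant along progressions with difference $v$.

1\. *Let $z'=(x',y')$ be an integer point with $y'\ge0$, $\mu(z')\le0$, and $f(z')\ge f(z)$. Then the progression $z'-jv$, $j>0$, has no run in $D$.*

Since $\sigma$ is right-heavy, $\ell_\sigma\cap D$ contains an open segment from $(x_1,y_1)$ to $(x_2,y_2)$ with $x_1\ge0$ and $x_2-x_1\ge r/s$. Take the first $m$ terms $z'+jv$ with $y<y_1$. They lie on or below $\ell_\sigma$, because $\mu\le0$, $y<0$, and $b/a\ge\sigma$.

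The term preceding them has $y\ge y_1$, and hence $x\le x_1$. Thus these $m$ terms satisfy
$$x\le x_1+ma<x_2,\qquad y\ge y_1-m(\sigma a+1)>y_2-m .$$
Each is therefore coordinatewise at most some point of the segment, and has $f<f(z)$. The margin $m+2$ in the definition of $B$ keeps their original ordinates at least 2. A run in $D$ before $z'$ would now contradict Lemma 3.2.

2\. *Let $a_*=\min(a,a')$. The interval $E=\{\eta\ge0:r\le\tau(\eta)<2r\}$ has length at most $(1+8M)/a_*$.*

Let $\eta<\eta'$ belong to $E$, and choose an interval $J=(x_0,x_0+r/s)\subseteq I_{\eta'}$. Put $\theta=a\eta+\varepsilon(x_0+4r)$. We first find a point $z'$ as in part 1, lying to the right of $J$, with $\mu(z')\le\theta+1$.

If $\theta+1\ge0$, take the origin. Otherwise $x_0+4r<0$. The set $(x_0+r,x_0+4r)\setminus I_\eta$ has length greater than $r$ and at most $s+1$ components. So it contains a half-open interval $G$ of length $a$. The points of height $\eta$ over $G$ lie in $B$ but not in $D$, so they have $f\ge f(z)$. Since $a$ and $b$ are coprime, the line $\mu=\lceil\theta\rceil$ has an integer point $z'$ over $G$. Its height is at least $\eta$, so $y'>0$ and $f(z')\ge f(z)$. Also $\mu(z')<\theta+1<0$, as required.

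Suppose that $\mu(z')\le a\eta'+\varepsilon x_0$. Then the terms $z'-jv$ over $J$ have height at most $\eta'$ and positive ordinate, so they lie in $D$. There are at least $m$ of them, contrary to part 1. Hence $a\eta'+\varepsilon x_0<\theta+1$, which gives
$$a(\eta'-\eta)<1+4r/a' .$$
Multiply by $a_*/a$ and use $\max(a,a')>r/(2M)$. This yields $a_*(\eta'-\eta)<1+8M$.

3\. *The integer points of $D$ with $x<0$ and $H\in E$ can be covered by $O(m)$ lines missing the origin.*

Their abscissas lie in the nested union $\bigcup_{\eta\in E}I_\eta$, which has at most $s$ components and length at most $2r$. Let $b_*/a_*$ be a neighbor with denominator $a_*$. Then
$$\mu_*:=b_*x+a_*y=a_*H+\varepsilon_*x,\qquad|\varepsilon_*|\le1/\max(a,a')<2M/r .$$
By part 2, the integer-valued form $\mu_*$ varies by at most $1+12M$ over each component. So $O(m)$ lines $\mu_*=\mathrm{const}$ cover the points.

It remains to dispense with the line $\mu_*=0$. If $b_*/a_*=b'/a'$, its left half lies strictly below $\ell_\sigma$ and is not needed. If $b_*/a_*=b/a$, part 1 applied to the origin shows that its left half contains fewer than $sm$ integer points of $D$. Cover these by vertical lines.

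Finally, apply part 3 with $r=M,2M,4M,\dots$, as long as $r\le\tau(0)\le N$. The remaining heights have $\tau(\eta)<M$. The union of the corresponding sets $I_\eta$ contains at most $M+s$ integers, and vertical lines again suffice. This proves (∗). □

**Theorem 3.4.** For every tame functional $f$, a best hypothesis can be found in time $N^{O(\rho_f(N)\log^2N)}$.

**Proof.** Run $A(k)$ with $k$ a sufficiently large multiple of $m\log N$. Let $z$ be the size of a best hypothesis. If a coordinate of $z$ is less than $m+2$, Step 1 succeeds.

Otherwise choose $m+2$ attributes and $m+2$ examples of this hypothesis. Let $\mathcal G$ be the family of codes of rectangles containing them. All their sizes lie in $B$. Take $\lambda$ and the lines from Lemma 3.3, and let $P$ be the product of the equations of the lines.

Let $Y^\circ$ be heaviest among the members of $\mathcal G$ with $P(w(Y))\neq0$. Since $P(z)\ne0$, it exists and $\lambda(Y^\circ)\ge\lambda(z)$. Its size is on none of the lines, so it is not in $D$. Thus $f(w(Y^\circ))\ge f(z)$.

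By Lemma 3.1, $Y^\circ$ is heaviest in one of the families examined in Step 2. Since $\lambda$ is generic, the rectangle found there has the same size as $Y^\circ$. □

**Corollary.** Assume ETH, and let $f$ be tame. Then $\mathrm{MAX}(f)$ is

— NP-complete if and only if $\rho_f(N)\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$;

— soluble in time $2^{N^{o(1)}}$ if and only if $\rho_f(N)=N^{o(1)}$;

— soluble in quasipolynomial time if and only if $\rho_f(N)\le(\log N)^{O(1)}$.

**Proof.** If the problem is NP-complete, then $p$-vertex CLIQUE reduces to instances of size at most $p^c$ for a constant $c$. Theorem 3.4 and ETH give $\rho_f(p^c)\log^3p=\Omega(p)$, and $\rho_f$ is nondecreasing. The other implications are immediate from Theorems 2.2 and 3.4. □

**Example.** The functional $f=|h|+n+\sqrt{|h|}$ is tame. A peak at $(x,y)$ requires $1\le b-a<\sqrt x-\sqrt{x-a}\le a/\sqrt x$, so its radius is less than $\sqrt N$. For even $T$, the point $(T^2/4,T^2)$ and the difference $(T,-T-1)$ give a peak of radius $\Omega(T)$. Hence the problem is NP-complete and soluble in time $2^{O(\sqrt N\log^3N)}$.

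## §4. POLYNOMIAL SOLUBILITY

For two families of functionals we can locate the boundary of P exactly. The first family contains all six functionals of [1], and its members need not be tame.

**Theorem 4.1.** Let $f$ be a real functional that extends to a continuous nondecreasing function on the open positive quadrant, with $f(Tu)=T^df(u)$ for some $d>0$ and all $T>0$. If all sublevel sets of this function are convex, then $\mathrm{MAX}(f)$ is in P. Otherwise it is NP-complete.

**Proof.** The first part is the usual parametric argument (compare [16]). Fix one attribute and two examples of a best hypothesis, and take the convex hull of the sizes of the rectangles containing them. By monotonicity and convexity of sublevel sets, $f$ attains its maximum on this polygon at a coordinatewise maximal vertex. Such a vertex is the unique maximizer of some generic weight. So $A(2)$ succeeds.

If some sublevel set is not convex, there is a point $z$ on a segment $uu'$ with $f(z)>f(u),f(u')$. By monotonicity the segment has negative slope. After small perturbations, we may assume that $z$ is rational, lies strictly below the segment, and is inside the axis-parallel box $\Pi$ with opposite corners $u,u'$.

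By continuity and monotonicity, there is $\delta>0$ such that $f<f(z)$ at all points of $\Pi$ within $\delta$ of its left or bottom side. There is also a bounded open interval $\Sigma$ of numbers $\sigma>0$ for which the line through $z$ of slope $-\sigma$ passes below both $u$ and $u'$.

Let $t$ be large and put $T=ct^2$, where $cz$ is an integer point and $c$ is a fixed positive integer. Let $Z$ be the set of integer points of $T\Pi$ with $f\ge f(Tz)$. For each of the $\Omega(t)$ fractions $b/t\in\Sigma$, the minimizers of $bx+ty$ on $Z$ span an interval of abscissas. These intervals have disjoint interiors, so one of them has length $O(t)$.

Take a corresponding minimizer $z'$, and a multiple $v$ of $(t,-b)$ of length $O(t)$ whose first coordinate exceeds the length of that interval. The point $z'$ is at distance at least $\delta T$ from the left and bottom sides of $T\Pi$. Its line in direction $v$ passes below $Tu$ and $Tu'$. Hence the points $z'+jv$ stay in $T\Pi\subseteq\Omega$ for $|j|\le c't$, with $c'>0$ a constant. For $j\ne0$ they are outside $Z$, so they form a peak. Thus $\rho_f(N)=\Omega(\sqrt N)$, and Theorem 2.2 applies. □

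For instance, for rational $p\ne0$, the functional $(|h|^p+n^p)^{1/p}$ is polynomial if $p\ge1$ and NP-complete if $p<1$.

The second family is $F_q$. Here we must remove the logarithms from Theorem 3.4, which requires a different reason for fixing few elements. A *$t$-cube* is a family $\{Z\cup\bigcup_{i\in S}P_i:S\subseteq\{1,\dots,t\}\}$, where $Z,P_1,\dots,P_t$ are pairwise disjoint and the *petals* $P_i$ are nonempty.

**Lemma 4.2.** Let $\mathcal G$ be a family of subsets of a finite set $E$, closed under union and intersection and containing $E$. Let $H:\mathcal G\to\mathbb R$ satisfy (1), with $H(E)=0$. Suppose that $t\ge2$ and that $H$ is not positive throughout any $t$-cube in $\mathcal G$. Then there is $R\subseteq E$ with $|R|=O(t^2\log t)$ such that $H(Y)\le0$ for every member $Y\supseteq R$.

**Proof.** Put $g(R)=\max\{H(Y):R\subseteq Y\in\mathcal G\}\ge0$. We seek a small $R$ with $g(R)=0$. For each $R$ and each $e\in E$, fix a member $Y_e$ attaining $g(R\cup\{e\})$. Call $R$ *narrow* if fewer than $t$ of these members cover $E$, and *wide* otherwise.

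If $Y\supseteq R\cup\{e\}$, then (1) gives $H(Y\cup Y_e)\ge H(Y)$. Therefore, adding to a narrow set the fewer than $t$ elements that index its cover produces a set with $g=0$.

Let $R$ be wide, and put $\delta=\max_e\big(g(R)-g(R\cup\{e\})\big)\le g(R)$. Choose $t$ members $Y_1,\dots,Y_t$ of an irredundant cover of $E$ by sets $Y_e$. Each has an element lying in none of the others, so the sets
$$Z_S=\bigcup_{i<j}(Y_i\cap Y_j)\ \cup\ \bigcup_{i\in S}Y_i$$
form a $t$-cube.

On members containing $R$, the cost $g(R)-H$ is nonnegative, and hence subadditive under unions by (1). Each $Y_i$ costs at most $\delta$. So does each $Y_i\cap Y_j$, since $H(Y_i\cup Y_j)\le H(Y_i)$. Thus every $Z_S$ costs at most $t^2\delta$. This has two consequences.

(i) Some $Z_S$ has $H\le0$, so $\delta\ge g(R)/t^2$. Adding a suitable element to $R$ therefore multiplies $g$ by at most $1-t^{-2}$.

(ii) Let $T$ contain one element of each petal, and let $Y$ attain $g(T)$. The sets $Y\cap Z_S$ form a $t$-cube. Since $H(Y\cup Z_S)\le g(R)$, identity (1) gives $H(Y\cap Z_S)\ge g(T)-t^2\delta$. Hence $g(T)\le t^2g(R)$.

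If $\varnothing$ is narrow, we are done. Otherwise choose a wide set $R_0$ with the least value of $g$, and take the $t$-element set $T$ given by (ii) for $R_0$. As long as the current set is wide and has $g>0$, add an element as in (i). More than $2t^2\ln t$ additions would bring $g$ below $g(R_0)$, which is impossible for a wide set. So after $O(t^2\log t)$ additions the set is narrow or has $g=0$. □

An irrational $q$ has bounded partial quotients exactly when $a|qa-b|$ is bounded away from zero over integers $a\ge1$ and $b$ [17]. The assumption FPT $\ne$ W[1] says that $k$-cliques in $p$-vertex graphs cannot be detected in time $C(k)p^{O(1)}$ for any computable $C$. It follows from ETH [18].

**Theorem 4.3.** Let $q>0$ be a real number that can be compared with rational numbers in polynomial time.

(a) If $q$ is rational, then $\mathrm{MAX}(F_q)$ is NP-complete.

(b) If $q$ is irrational with bounded partial quotients, then $\mathrm{MAX}(F_q)$ is in P.

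(c) If $q$ is irrational with unbounded partial quotients, then $\mathrm{MAX}(F_q)$ is not in P unless FPT = W[1].

(d) The problem is soluble in time $2^{N^{o(1)}}$ if $q$ is an algebraic irrational, and in time $N^{O(\log^{5/2}N)}$ if $q=1/e$.

**Proof.** (a) Let $q=b/a$. At the points $(a(T+j),b(T-j))$ the functional equals
$$2bT-\frac1{a(T+j)}-\frac1{b(T-j)} .$$
This is strictly concave in $j$, with real maximum at $j=\gamma T$ for a constant $|\gamma|<1$. It has at most two integer maximizers, and they are adjacent. Either one, with difference $2(a,-b)$, gives a peak of radius $\Omega(T)$. Apply Theorem 2.2.

(b) There is $c>0$ such that
$$(\min(a,b)+1)\,|qa-b|\ge c \tag{2}$$
for all nonnegative integers $a,b$, not both zero. Indeed, this is clear if $ab=0$ or $|qa-b|\ge1/2$. Otherwise $b>qa/2$, and the boundedness assumption applies.

Fix an integer $t\ge1+1/c$. Let $Y^*$ be the code of a best hypothesis, of size $(x^*,y^*)$. By Step 1 we may assume $x^*,y^*>t$. Consider only rectangles containing $t$ fixed attributes and $t$ fixed examples of this hypothesis. For a code of size $(x,y)$, put $H=q(x-x^*)+(y-y^*)$. Optimality gives
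$$H\le\Big(\frac1x-\frac1{x^*}\Big)+\Big(\frac1y-\frac1{y^*}\Big).$$

For $Y\subseteq Y^*$ we have $y\ge y^*$, and hence $H<1/x$. Suppose that $H$ is positive on a $t$-cube of such codes. Adding petal $P_i$ changes the size by a nonzero vector $(a_i,-b_i)$ with $a_i,b_i\ge0$. Number the petals so that $a_1$ is least.

The member with all petals, and the member with all petals but $P_1$, both have $x\ge t+(t-1)a_1>(t-1)(a_1+1)$. Their values of $H$ are positive and differ by $|qa_1-b_1|$. Therefore
$$(a_1+1)|qa_1-b_1|<\frac1{t-1}\le c,$$
contrary to (2). So Lemma 4.2 gives a set $R\subseteq Y^*$ of bounded size such that $H\le0$ between $R$ and $Y^*$.

For $Y\supseteq Y^*$ we have $H<1/y$. The same argument for complements, using the least $b_i$, gives a set $R'$ of bounded size. By (G), $Y^*$ maximizes $qx+y$ once a bounded number of elements is fixed. Since $q$ is irrational, some generic weight orders the integer points of $[1,N]^2$ exactly as $qx+y$ does. Hence $A(k)$ succeeds for a constant $k$.

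(c) Given $k$, search for positive integers $a,b$ such that $\varepsilon=|qa-b|$ satisfies $\varepsilon\max(a,b)<(k^3+3)^{-2}$. They exist by assumption. Suppose first that $b>qa$. Then
$$F_q(ja,\,T-jb)=T+\varphi(j)-\frac1{T-jb},\qquad \varphi(j)=-\varepsilon j-\frac1{ja}.$$
The function $\varphi$ is strictly concave, with real maximum at $(\varepsilon a)^{-1/2}>k^3+3$. Since $\varepsilon$ is irrational, it has a unique maximizer $j_0\ge k^3+3$ among positive integers. Compute a rational $\gamma>0$ such that $\varphi(j)\le\varphi(j_0)-\gamma$ at all other positive integers.

For a graph with $p$ vertices, put $T=(j_0+p^3)b+\lceil1/\gamma\rceil+2$. The term $1/(T-jb)$ lies in $(0,\gamma)$ for $1\le j\le j_0+p^3$. So $j_0$ is the strict maximizer of $F_q$ on this range. Lemma 2.1 now reduces the $k$-clique problem to an instance of size $C(k)p^3$, with $C$ computable. If $b<qa$, use the points $(T-ja,\,jb)$ in the same way.

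(d) Consider a peak of radius $m\ge2$ at $z=(x,y)$ with difference $v=(a,-b)$. Then $x>ma$ and $y>mb$. If $qa>b$, the inequality $F_q(z+v)<F_q(z)$ gives
$$qa-b<\frac b{y(y-b)}<\frac1{m(m-1)b}.$$
If $qa<b$, the inequality $F_q(z-v)<F_q(z)$ likewise gives $b-qa<1/(m(m-1)a)$. In both cases $b>qa/2$, so $a|qa-b|=O(m^{-2})$ with $a\le N$.

For algebraic irrational $q$, Roth's theorem [19] gives $a|qa-b|\ge c_\delta a^{-\delta}$ for every $\delta>0$, with $c_\delta>0$. Hence $\rho_{F_q}(N)=N^{o(1)}$.

For $q=1/e$, Euler's expansion shows that the $i$th partial quotient is $O(i)$. The denominators of convergents grow at least exponentially, so $a|qa-b|=\Omega(1/\log 2a)$. Hence $\rho_{F_q}(N)=O(\sqrt{\log N})$. The functional $F_q$ is tame, and Theorem 3.4 gives both bounds. □

**Corollary.** Under ETH, $\mathrm{MAX}(F_{1/e})$ is neither in P nor NP-complete. Under the same assumption, for $q=2^{-1/3}$ the problem is not NP-complete, and it is in P if and only if $\sqrt[3]2$ has bounded partial quotients.

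Thus the classical question about the continued fraction of $\sqrt[3]2$ is, under ETH, equivalent to filling in one entry of the table begun in [1].

## §5. CONCLUSIONS

The results on maximization without negative examples are collected in the following table. P denotes a polynomial algorithm and NP denotes NP-completeness. The computability requirement of Definition 2.2 is in force throughout.

| Functional | $\rho_f(N)$ | Complexity |
|---|---|---|
| Any tame $f$ | $\rho$ | time $N^{O(\rho\log^2N)}$; under ETH, NP exactly when $\rho\ge N^{\Omega(1)}$ |
| Continuous homogeneous, convex sublevel sets | no peaks | P |
| Other continuous homogeneous | $\Omega(\sqrt N)$ | NP |
| $F_q$, $q$ rational | $\Theta(N)$ | NP |
| $F_q$, $q$ irrational with bounded partial quotients | $O(1)$ | P |
| $F_q$, $q=1/e$ | $O(\sqrt{\log N})$ | quasipolynomial; not P if FPT $\ne$ W[1] |
| $F_q$, $q$ algebraic irrational | $N^{o(1)}$ | time $2^{N^{o(1)}}$; if FPT $\ne$ W[1], P exactly when the partial quotients are bounded |

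The lower bounds remain valid when negative examples are allowed. The upper bounds do not unless P = NP, since even the problem for $f=n$ is then NP-complete [1].

Two questions are left open. The first is whether bounded $\rho_f$ implies polynomial solubility for every tame functional; Theorem 3.4 gives only quasipolynomial time. The second is to close the gap between the exponent $\rho^{1/3}$ of Theorem 2.2 and the exponent $\rho\log^3N$ of Theorem 3.4.
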